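# Multiscale Monitoring and the Price of Change in Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), a learner seeks the cheapest arm whose mean reward meets a threshold. The threshold is fixed, tied to a reference arm, or tied to the best arm. The applications of this model involve rewards that change over time, while its theory assumes that they do not. We determine, up to logarithmic factors, the achievable sum of cost and quality regret when the means of $K$ arms change $S$ times in $T$ steps.

For known $S\ge1$, the minimax rate is $(KS)^{1/3}T^{2/3}$ with a fixed threshold and $(KS)^{1/3}T^{2/3}+S^{1/4}T^{3/4}$ in the other two settings. A single change therefore raises the exponent of $T$. Classical bandits can adapt to an unknown $S$ at logarithmic cost. We show that in MAB-CS this cost is polynomial, and we find the entire Pareto frontier for Gaussian rewards. A one-parameter algorithm, MM-CS, attains every point of it. We also obtain the minimax rate under gradual drift, which can be as large as $T^{4/5}$ for unit total variation.

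## 1 Introduction

Many services repeatedly choose among providers with known prices and unknown quality. A business routes text messages through competing aggregators, and an application routes queries to competing language models. Both want the cheapest provider that is good enough. Sinha et al. (2021) formalized this goal as MAB-CS, and Juneja et al. (2025; 2026) developed instance-dependent guarantees for it.

The algorithms with guarantees in those papers test the arms and then settle on one. However, Sinha et al. already observe that the quality of an aggregator fluctuates. After a change, a rejected arm may be the right choice, so the learner has to keep checking its past decisions. We ask how much regret this checking must cause.

### 1.1 MAB-CS with Changing Rewards

There are $K$ arms with known costs $0\le c_1\le\dots\le c_K\le1$ and a known horizon $T$, where $3\le K\le T$. An instance is a sequence of mean vectors $\mu(1),\dots,\mu(T)\in[0,1]^K$, fixed in advance. Pulling arm $k_t$ at step $t$ returns $\mu_{k_t}(t)+\xi_t$. Unless stated otherwise, the $\xi_t$ are independent standard Gaussians.

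Arm $i$ is *feasible* at step $t$ if $\mu_i(t)\ge\mu_{\rm CS}(t)$. Fix a subsidy factor $\alpha\in(0,1)$ and write $\beta=1-\alpha$. We study the three settings of Juneja et al. (2025), with $\mathcal R$ denoting the set of arms that determine the threshold.

- **Fixed threshold:** $\mu_{\rm CS}(t)=\mu_0\in(0,1)$ and $\mathcal R=\emptyset$. Some arm is assumed feasible at each step.
- **Known reference arm:** $\mu_{\rm CS}(t)=\beta\mu_\ell(t)$ and $\mathcal R=\{\ell\}$.
- **Subsidized best reward:** $\mu_{\rm CS}(t)=\beta\max_i\mu_i(t)$ and $\mathcal R=[K]$.

We set $\chi=0$ in the first setting and $\chi=1$ in the other two. Let $a^*_t$ be a cheapest feasible arm at step $t$. The regret of a policy is

$$
\underbrace{\mathbb E\sum_{t=1}^T\big(c_{k_t}-c_{a^*_t}\big)^+}_{\text{cost regret}}\;+\;\underbrace{\mathbb E\sum_{t=1}^T\big(\mu_{\rm CS}(t)-\mu_{k_t}(t)\big)^+}_{\text{quality regret}} .
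$$

A *change* is a step with $\mu(t+1)\ne\mu(t)$. We write $\mathrm{Reg}(\pi,S)$ for the worst regret of policy $\pi$ over costs, reference arms, and instances with at most $S$ changes.

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\alpha$ or $\mu_0$. A tilde, as in $\tilde O$, also hides powers of $\log T$.

### 1.2 Key Contributions

Our main result is a matching pair of bounds, Theorems 3.1 and 3.2. Given the regret a policy is allowed on stationary instances, they determine the best regret it can have for every $S$ at once. The bounds match in $K$, $S$ and $T$ in all three settings. Theorem 3.3 gives the minimax rate under drift.

The table lists some consequences for fixed $K$, without logarithms. A policy is called *robust* if it does not know $S$ and has sublinear regret whenever $S\le T/\mathrm{polylog}\,T$. The first row, given for comparison, is known.

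| Setting | No change | Known $S\ge1$ | Total variation 1 | Least stationary regret of a robust policy |
|---|---|---|---|---|
| Classical bandits | $T^{1/2}$ | $S^{1/2}T^{1/2}$ | $T^{2/3}$ | $T^{1/2}$ |
| Fixed threshold | $T^{1/2}$ | $S^{1/3}T^{2/3}$ | $T^{3/4}$ | $T^{3/4}$ |
| Reference arm or best reward | $T^{2/3}$ | $S^{1/4}T^{3/4}$ | $T^{4/5}$ | $T^{4/5}$ |

The rows differ because cost regret is discontinuous in the means. In a classical bandit, a change too small to notice causes little harm. In MAB-CS it can make a cheaper arm feasible, and the learner then overpays by a constant at every step.

## 2 Related Work

**Bandits with Costs:** Sinha et al. (2021) proved the stationary rate $\tilde\Theta(K^{1/3}T^{2/3})$ for the subsidized best reward. Juneja et al. (2025) introduced the other two settings and the approach of examining arms in order of cost. Juneja et al. (2026) exploit the fact that any sufficiently good arm can certify another arm's infeasibility. Our calibration step uses both ideas, and like Sinha et al. it accepts nearly feasible arms. Non-stationary bandits with knapsacks (Liu et al., 2022) constrain a cumulative budget, whereas our benchmark must be feasible at each step.

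**Non-Stationary Bandits:** The classical rates are $\tilde\Theta(\sqrt{KST})$ for $S$ changes (Auer et al., 2002) and $\tilde\Theta((KV)^{1/3}T^{2/3})$ for total variation $V$ (Besbes et al., 2014). Neither $S$ nor $V$ needs to be known (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). We take from these papers the use of random probes of many lengths. Theorem 3.1 shows that their adaptivity cannot extend to MAB-CS.

**Limits of Adaptation:** Garivier and Moulines (2011) showed that small stationary regret forces large regret under changes, and our Lemma B.1 adapts their window argument. Zhang (2026) finds a related frontier for a deterministic family with one improvement. Marinov and Zimmert (2021) rule out adaptation to the number of switches against an adaptive adversary. Our lower bounds use sequences fixed in advance.

**Signal Detection:** Perturbations with random signs and second-moment bounds are standard in nonparametric testing (Ingster and Suslina, 2003). So are tests that accumulate wavelet energy at each scale (Spokoiny, 1996). We use both in a setting where the learner chooses adaptively what to observe and pays for it.

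## 3 Algorithms and Analysis

Define the rates

$$
R_0=\max\big\{\sqrt{KT},\,|\mathcal R|^{1/3}T^{2/3}\big\},\qquad R_S=(KS)^{1/3}T^{2/3}+\chi S^{1/4}T^{3/4}\quad(S\ge1).
$$

For $\epsilon>0$ let $A_\epsilon=K+\chi/\epsilon$ and $D_\epsilon=K^2+\chi/\epsilon$. The price of keeping the stationary regret below $\epsilon T$ will be

$$
\Pi(\epsilon,S)=\underbrace{\frac{A_\epsilon}{\epsilon^2}}_{\text{one change, noticed late}}+\underbrace{\min\left\{\frac S{\epsilon^2},\ \Big(\frac{S D_\epsilon T}{\epsilon^4}\Big)^{1/3}\right\}}_{\text{many brief changes, never noticed}} .
$$

### 3.1 Unknown Number of Changes

**Theorem 3.1 (Lower bound).** *Every policy has $\mathrm{Reg}(\pi,0)\gtrsim R_0$. If $\mathrm{Reg}(\pi,0)\le B$, then for all $1\le S\le T$,*

$$
\mathrm{Reg}(\pi,S)\gtrsim\min\big\{T,\ R_S+\Pi(B/T,S)\big\}.
$$

The proof is in Appendix B. To see where the terms come from, put $\epsilon=B/T$ and let a cheap arm miss the threshold by $8\epsilon$. The policy must mostly avoid this arm, and it can sample an expensive reference arm only at a rate of order $\epsilon$. A drop of order $\epsilon$ in the reference arm makes the cheap arm feasible and takes $\epsilon^{-3}$ steps to notice. Balancing this delay against $\epsilon T$ gives $T^{3/4}$.

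Changes lasting fewer than $\epsilon^{-2}$ steps cannot be noticed individually. If their signs are random, they also leave the average reward unchanged. They can still be detected through second moments, and the cube root in $\Pi$ is the limit of such detection.

Our algorithm, Multiscale Monitoring for Cost Subsidy (MM-CS), has a test for each kind of change. Let $\Lambda=8\log T$.

---

**Function 1: Calibrate($\epsilon$)**

If arm $i$ has been pulled $j\ge1$ times in this call, let $z_i$ be the mean of those rewards clipped to $[0,1]$, and let $e_i=\max\{\epsilon,\sqrt{\Lambda/j}\}$.

1. For each $i\in\mathcal R$ in turn, pull $i$ until $e_i=\epsilon$.
2. If $\mathcal R=\emptyset$, set $z_{\rm CS}=\mu_0$. Otherwise choose the *witness* $w\in\arg\max_{i\in\mathcal R}z_i$ and set $z_{\rm CS}=\beta z_w$. Write $g_i=z_{\rm CS}-z_i$.
3. For $i=1,\dots,K$:
   - If $i\notin\mathcal R$, pull it until $g_i>24e_i$ or $e_i=\epsilon$.
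   - If $g_i>24e_i$, reject $i$. Otherwise return the *incumbent* $a=i$.
4. If all arms were rejected, report failure.

---

**Function 2: Round($\epsilon$)**

Let $n=2^L$ be the smallest power of two that is at least $\Lambda/\epsilon^2$. Draw $s$ uniformly from $\{1,\dots,L\}$ and split the next $n$ steps into *probes* of length $2^s$. For each probe:

1. Independently draw a role, and pull its arm $i$ throughout the probe. The roles are:
   - *candidate* $i$, for each $i<a$, with probability $\epsilon/(Kg_i)$;
   - the witness, with probability $\chi\epsilon/4$;
   - a *scout*, drawn uniformly from $\mathcal R$, with probability $\chi\epsilon/4$;
   - the incumbent, with the remaining probability.
2. Raise a *flag* if the probe's mean reward differs from $z_i$ by more than $2e_i+\sqrt{\Lambda/2^s}$.
3. If the type $G$ of the role is candidate or witness, let $W$ be the total reward of the probe's first half minus that of its second half, divided by $2^{s/2}$. Add $1-\sqrt2\,e^{-W^2/2}$ to the *counter* $Z_{s,G}$, and add $1$ to $N_{s,G}$.

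---

**Algorithm 1: MM-CS($B$)**

Start at *level* $\epsilon=B/T$. On entering a level, set $J=\lceil T\epsilon^3/A_\epsilon\rceil$ and reset all $Z_{s,G}$ and $N_{s,G}$ to zero. If $\epsilon>1$, pull arm 1 until time $T$. Otherwise:

1. Run Calibrate($\epsilon$). If it fails, restart.
2. Run Round($\epsilon$).
3. If some $Z_{s,G}>J+\sqrt{\Lambda N_{s,G}}$, move to level $2\epsilon$. Otherwise restart if a flag was raised, and repeat step 2 if none was.

A *restart* returns to step 1 and keeps the counters. The $J$-th restart at a level moves to level $2\epsilon$ instead.

---

A counter's increment has mean zero if the arm's mean is constant during the probe, and nonnegative mean in all cases. It does not involve $z$. Evidence of brief changes can therefore be pooled across arms and across restarts, which is what allows us to match Theorem 3.1.

**Theorem 3.2 (Upper bound for MM-CS).** *For $R_0\le B\le T$, the policy $\pi=\text{MM-CS}(B)$ satisfies $\mathrm{Reg}(\pi,0)\lesssim B\log T$ and, simultaneously for all $1\le S\le T$,*

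$$
\mathrm{Reg}(\pi,S)\lesssim\Big(\underbrace{B}_{\text{stationary budget}}+\underbrace{R_S}_{\text{rate for known }S}+\underbrace{\Pi(B/T,S)}_{\text{price of the budget}}\Big)\log^5T .
$$

*With the counters switched off, the same bounds hold for all independent 1-subgaussian rewards, with the minimum in $\Pi$ replaced by its first argument.*

The proof is in Appendix C. The second statement includes rewards in $[0,1]$.

### 3.2 The Regret Frontier

**Corollary 3.1 (Every policy is matched).** *For every policy $\pi$ there is a $B$ such that $\mathrm{Reg}(\text{MM-CS}(B),S)\lesssim\mathrm{Reg}(\pi,S)\log^5T$ for all $0\le S\le T$.*

*Proof.* Regret never exceeds $2T$, so assume $\mathrm{Reg}(\pi,0)\le T$. Take $B=\max\{R_0,\mathrm{Reg}(\pi,0)\}$. Then $B\lesssim\mathrm{Reg}(\pi,0)\le\mathrm{Reg}(\pi,S)$, and the two theorems give the claim. ∎

**Corollary 3.2 (Known number of changes).** *For $1\le S\le T$, the minimax regret is $\tilde\Theta(\min\{T,R_S\})$. This holds both for Gaussian rewards and over the class of 1-subgaussian rewards.*

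*Proof.* The lower bound is Theorem 3.1. If $R_S\le T$, take $B=R_S$ and $\epsilon=B/T$. Then $(A_\epsilon+S)/\epsilon^2\le2SA_\epsilon/\epsilon^2\lesssim B$. ∎

**Corollary 3.3 (Price of robustness).** *Let $K\le\sqrt T$ and $B_c=\max\{\sqrt K\,T^{3/4},\ \chi T^{4/5}\}$. Then MM-CS($B_c$) has regret $\tilde O(B_c+R_S)$ for every $S$. Conversely, if $\mathrm{Reg}(\pi,0)\le\lambda B_c$ for some $\lambda\in(0,1]$, then $\mathrm{Reg}(\pi,\lceil\lambda^2T\rceil)\gtrsim T$.*

*Proof.* At $\epsilon=B_c/T$ we have $D_\epsilon/\epsilon^4\le2T$ and $A_\epsilon/\epsilon^2\le2T^{3/5}$, so $\Pi\lesssim R_S$. At $\epsilon=\lambda B_c/T$ we have $\epsilon\le\lambda$ and $D_\epsilon/\epsilon^4\ge T/\lambda^4$. For $S\ge\lambda^2T$, both arguments of the minimum in $\Pi$ are then at least $T$. ∎

Two further cases, with $K$ fixed, illustrate the frontier. First, a policy with stationary regret $\tilde O(R_0)$ has regret $\tilde\Omega(T)$ under one change.

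Second, let $\chi=1$ and require the optimal regret $\tilde O(T^{3/4})$ under one change. Up to logarithms, the best possible regret under $S$ changes is then

$$
\begin{cases}
S^{1/4}T^{3/4}, & 1\le S\le T^{1/3},\\
S\,T^{1/2}, & T^{1/3}\le S\le T^{3/8},\\
S^{1/3}T^{3/4}, & T^{3/8}\le S\le T^{3/4},\\
T, & S\ge T^{3/4}.
\end{cases}
$$

Such a policy can match the rate for known $S$ only up to $S=T^{1/3}$. With a fixed threshold the corresponding curve is $\min\{ST^{2/3},\,S^{1/3}T^{7/9},\,T\}$.

### 3.3 Gradual Drift

**Theorem 3.3 (Minimax regret under drift).** *Let $V>0$ be known. Over instances with $\sum_t\|\mu(t+1)-\mu(t)\|_\infty\le V$, the minimax regret is*

$$
\tilde\Theta\Big(R_0+\min\big\{T,\ TV,\ (KV)^{1/4}T^{3/4}+\chi V^{1/5}T^{4/5}\big\}\Big).
$$

*MM-CS with the counters switched off attains this rate for all independent 1-subgaussian rewards.*

The two halves are proved at the ends of Appendices B and C.

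**Scope.** The counters use the Gaussian law of the noise. We do not know whether the cube-root term of $\Pi$ is attainable for Bernoulli rewards. Our results concern the sum of the two regrets, and we have not optimized the logarithms.

## A Preliminaries

**Lemma A.1 (Change of measure).** *For instances $\mu,\mu'$ and any policy, the laws of the history through step $t$ satisfy*

$$
\mathrm{KL}(P_\mu\|P_{\mu'})=\tfrac12\,\mathbb E_\mu\sum_{u\le t}\big(\mu_{k_u}(u)-\mu'_{k_u}(u)\big)^2 .
$$

*If two laws have divergence at most $1/8$, the expectations of a $[0,1]$-valued statistic under them differ by at most $1/4$. The same holds on average for a family of pairs whose average divergence is at most $1/8$.*

This combines the chain rule with the inequalities of Pinsker and Jensen (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

**Lemma A.2.** *If $y_j\in[0,1]$ are independent, then $\mathbb E\min\{1,\sum_j y_j\}\ge\frac12\min\{1,\sum_j\mathbb Ey_j\}$.*

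*Proof.* We have $\min\{1,\sum y_j\}\ge1-\prod(1-y_j)$. The right side has mean at least $1-\exp(-\sum\mathbb Ey_j)$. ∎

**Lemma A.3.** *If $W\sim N(\theta,1)$, then $1-\sqrt2e^{-W^2/2}$ has mean $v(\theta):=1-e^{-\theta^2/4}$. Moreover $\frac15\min\{1,\theta^2\}\le v(\theta)\le1$.*

*Proof.* Completing the square gives $\mathbb Ee^{-W^2/2}=e^{-\theta^2/4}/\sqrt2$. The lower bound follows from concavity in $\theta^2$ and $1-e^{-1/4}>1/5$. ∎

For a time interval $I$, let $\mu_i(I)$ be the average of $\mu_i$ over $I$. For $|I|$ even, let $\theta_i(I)$ be the sum of $\mu_i$ over the first half of $I$ minus its sum over the second half, divided by $\sqrt{|I|}$. The *dyadic* subintervals of an interval are those obtained by repeated halving, including the interval itself.

**Lemma A.4 (Parseval's identity for the Haar basis).** *Let $m<|I|$ be powers of two, and let $I_t$ be the dyadic subinterval of $I$ of length $m$ that contains $t$. Then*

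$$
\sum_{t\in I}\big(\mu_i(I_t)-\mu_i(I)\big)^2=\sum_{\text{dyadic }I'\subseteq I,\ |I'|>m}\theta_i(I')^2 .
$$

## B Lower Bounds for MAB-CS with Changing Rewards

### B.1 The Base Instance

Let $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small constant depending on $\alpha$ or $\mu_0$. Put $b=\mu_0$ in the fixed threshold setting and $b=\beta/2$ otherwise. The stationary *base instance* is as follows.

| Arms | Cost | Mean |
|---|---|---|
| $1,\dots,K-2$ (the *cheap* arms) | $0$ | $b-8\epsilon$ |
| $K-1$ | $1/2$ | $b$ |
| $K$ (the reference arm, if there is one) | $1$ | $1/2$ |

Its threshold is $b$ and its optimal arm is $K-1$. We write $P_0$ and $\mathbb E_0$ for this instance.

We perturb it using one of two *target sets* $\mathcal H$. Each has a size $h$, a shift size $\sigma$, and a parameter $f$.

- The cheap arms, with $h=K-2$, $\sigma=8\epsilon$ and $f=1$. The *favorable* shift of a target is $+\sigma$.
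- If $\chi=1$, the single arm $K$, with $h=1$, $\sigma=8\epsilon/\beta$ and $f=2\epsilon$. The favorable shift is $-\sigma$.

For small $\epsilon_0$, shifts of either sign keep all means in $[0,1]$ and, when $\chi=1$, leave arm $K$ with the largest mean. A favorable shift of any target therefore makes a cheap arm feasible. Every pull of a non-cheap arm then has cost regret at least $1/2$.

One of the target sets has $h/f\gtrsim A_\epsilon$, and one has $h^2/f\gtrsim D_\epsilon$.

Call a policy *$\epsilon$-efficient* if its regret on the base instance is at most $\epsilon T$. Such a policy satisfies

$$
\mathbb E_0[\text{pulls of cheap arms}]\le T/8,\qquad \mathbb E_0[\text{pulls of }\mathcal H]\le fT. \tag{1}
$$

Given an integer $1\le m\le T$, we form $M=\lfloor T/m\rfloor$ consecutive *windows* of length $m$. Since $Mm\ge T/2$, non-cheap arms receive at least $3Mm/4$ pulls in these windows, in expectation under $P_0$.

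### B.2 Lasting Changes

**Lemma B.1 (One change).** *For any horizon $T\ge1$, let $m=\min\{T,\lfloor h/(8f\sigma^2)\rfloor\}$. There is a prior on instances with at most one change under which every $\epsilon$-efficient policy has regret at least $m/4$. If $m=T$, these instances are stationary. For one of the target sets, $m\gtrsim\min\{T,A_\epsilon/\epsilon^2\}$.*

*Proof.* For small $\epsilon_0$ we have $m\ge1$, and the last claim follows. Choose a window $j$ and a target $i$ uniformly, and shift $i$ favorably from the start of window $j$ onward.

Compare this instance with the base instance through the end of window $j$. By Lemma A.1 and (1), the average divergence is at most

$$
\frac{\sigma^2}2\cdot\frac{fT}{Mh}\le\frac{\sigma^2fm}h\le\frac18 .
$$

Hence the expected fraction of non-cheap pulls in window $j$ is at least $3/4-1/4$ on average. Each such pull has regret at least $1/2$. ∎

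**Lemma B.2 (Repetition).** *For $\epsilon\le\epsilon_0$ and any integer $1\le q\le T$, every policy has regret $\gtrsim\min\{\epsilon T,\ qA_\epsilon/\epsilon^2\}$ on some instance with at most $2q-1$ changes. Each change has sup-norm at most $8\epsilon/\beta$.*

*Proof.* Form $q$ stretches of length $T'=\lfloor T/q\rfloor$. Independently in each stretch, use the base instance with probability $1/2$, and otherwise use the prior of Lemma B.1 for horizon $T'$. Keep the means constant after the last stretch.

Conditionally on the past, the learner's behavior in a stretch is a policy with horizon $T'$. Either that policy has base regret above $\epsilon T'$, or Lemma B.1 applies. Each stretch thus contributes $\gtrsim\min\{\epsilon T',A_\epsilon/\epsilon^2\}$. ∎

### B.3 Brief Changes

Let $\rho\le1/2$. Perturb each window independently with probability $\rho$. In a perturbed window, shift one uniformly chosen target by $\pm\sigma$, with a uniform sign, for that window only. Let $P_{\rm mix}$ be the resulting law of the history.

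**Lemma B.3 (Divergence under adaptive sampling).** *If $m\sigma^2\le1/8$, then every $\epsilon$-efficient policy has*

$$
\mathrm{KL}(P_0\|P_{\rm mix})\le9(\rho/h)^2m\sigma^4fT .
$$

*Proof.* Fix a window and a target $i$, and let $N_i$ count the pulls of $i$ in the window. Let $X^\pm$ be the likelihood ratio processes for the two shifts of $i$. They start at 1, and at each pull of $i$ they are multiplied by $\exp(\pm\sigma\xi_t-\sigma^2/2)$.

Under $P_0$ these two factors have mean 1, variance $e^{\sigma^2}-1\le2\sigma^2$, and covariance $e^{-\sigma^2}-1$. Also $X^+X^-\le1$ at all times.

Put $Y=X^+-X^-$. At a pull of $i$, the increment of the martingale $Y$ has conditional variance at most

$$
4\sigma^2\big((X^+)^2+(X^-)^2\big)\le4\sigma^2(Y^2+2).
$$

Let $\Sigma=\mathbb E_0\sum_t\mathbf 1\{k_t=i\}Y_{t-1}^2$, with the sum over the window. This is finite. Since $Y^2$ is a submartingale,

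$$
\Sigma\le m\,\mathbb E_0Y_{\rm end}^2\le4m\sigma^2(\Sigma+2\,\mathbb E_0N_i).
$$

As $4m\sigma^2\le1/2$, we obtain $\Sigma\le16m\sigma^2\,\mathbb E_0N_i$.

Now put $X_i=(X^++X^-)/2$. At a pull of $i$, its increment has conditional variance

$$
\tfrac14Y^2(e^{\sigma^2}-1)+X^+X^-\big(\cosh(\sigma^2)-1\big)\le\tfrac12\sigma^2Y^2+\sigma^4 .
$$

At the end of the window, therefore,

$$
\mathbb E_0(X_i-1)^2\le\tfrac12\sigma^2\Sigma+\sigma^4\,\mathbb E_0N_i\le9m\sigma^4\,\mathbb E_0N_i .
$$

The ratio $dP_{\rm mix}/dP_0$ is the product over windows of

$$
F=1+\frac\rho h\sum_{i\in\mathcal H}(X_i-1)\ \ge\ \frac12 .
$$

For $F\ge1/2$ we have $-\log F\le-(F-1)+(F-1)^2$. The martingales $X_i-1$ are orthogonal, because no two of them move at the same step. Thus

$$
-\mathbb E_0\log F\le9(\rho/h)^2m\sigma^4\sum_{i\in\mathcal H}\mathbb E_0N_i .
$$

Sum over windows and use (1). ∎

**Lemma B.4 (Regret from brief changes).** *Suppose that $S\ge4$ and*

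$$
m\sigma^2\le\tfrac18,\qquad 9(\rho/h)^2m\sigma^4fT\le\tfrac1{16},\qquad \rho M\le\tfrac S{32}. \tag{2}
$$

*Then every $\epsilon$-efficient policy has $\mathrm{Reg}(\pi,S)\ge\rho T/32$.*

*Proof.* Let $\Gamma$ be half the number of non-cheap pulls in favorably perturbed windows. It is a lower bound on the realized cost regret.

Condition on window $j$ carrying the favorable shift of target $i$. Through the end of that window, the divergence from $P_0$ to this conditional law is at most $1/16+m\sigma^2/2\le1/8$. By Lemma A.1, the expected number of non-cheap pulls in the window is at least its value under $P_0$ minus $m/4$. Summing over $j$ and $i$ gives

$$
\mathbb E\,\Gamma\ge\frac12\cdot\frac\rho2\Big(\frac{3Mm}4-\frac{Mm}4\Big)=\frac{\rho Mm}8 .
$$

Let $Q$ count the perturbed windows. The instance has at most $2Q$ changes, and $\Gamma\le mQ/2$. With $Q'\sim\mathrm{Bin}(M-1,\rho)$, Markov's inequality gives

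$$
\mathbb E[Q;\,2Q>S]=\rho M\Pr(Q'>S/2-1)\le\rho M\cdot\frac{4\rho M}S\le\frac{\rho M}8 .
$$

Hence $\mathbb E[\Gamma;\,2Q\le S]\ge\rho Mm/16\ge\rho T/32$. Some instance with at most $S$ changes has at least this regret. ∎

### B.4 Proof of Theorem 3.1

*The stationary bound.* Take $\epsilon$ to be a small constant times $\max\{\sqrt{K/T},\chi T^{-1/3}\}$. Then $m=T$ in Lemma B.1 for one of the target sets, so $\mathrm{Reg}(\pi,0)\ge\min\{\epsilon T,T/4\}$. This proves the claim in the first two settings.

For the subsidized best reward we use the construction of Sinha et al. (2021). Give arm 1 cost 0 and mean $\beta/2$, and give every other arm cost 1 and mean $1/2$. Let $\epsilon=\frac14(K/T)^{1/3}$. If the regret is at most $\epsilon T$, some arm $i>1$ has at most $\epsilon T/(K-1)$ expected pulls. Raising its mean by $\epsilon$ gives divergence at most $1/8$. Arm 1 then still has at least $T/2$ expected pulls, each with quality regret $\beta\epsilon$.

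*The term $R_S$.* Apply Lemma B.2 with $q=\lceil S/2\rceil$ and

$$
\epsilon=\epsilon_0\min\big\{1,\ \max\{(KS/T)^{1/3},\chi(S/T)^{1/4}\}\big\}.
$$

Here $SA_\epsilon/\epsilon^2\ge\epsilon T$, so $\mathrm{Reg}(\pi,S)\gtrsim\min\{T,R_S\}$.

*The term $\Pi$.* Now let $\epsilon=B/T$. If $\epsilon>\epsilon_0$, then $\Pi(\epsilon,S)\lesssim K+S\lesssim R_S$ and we are done. Otherwise $\pi$ is $\epsilon$-efficient, and Lemma B.1 gives $\mathrm{Reg}(\pi,S)\gtrsim\min\{T,A_\epsilon/\epsilon^2\}$. It remains to show that $\mathrm{Reg}(\pi,S)\gtrsim H$, where

$$
H=\min\big\{T,\ S/\epsilon^2,\ (SD_\epsilon T/\epsilon^4)^{1/3}\big\}.
$$

Fix a small constant $\eta>0$. If $S\le3$, then $H\le\min\{T,A_\epsilon/\epsilon^2\}$. If $\eta H<S$, then $H\lesssim\min\{T,R_S\}$. Both cases are already covered.

In the remaining case, choose a target set with $h^2/f\gtrsim D_\epsilon$ and put

$$
m=\lceil\eta H/S\rceil\le2\eta H/S,\qquad\rho=\frac{\eta H}{32T}.
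$$

Then $\rho M\le\rho T/m\le S/32$ and $m\sigma^2\lesssim\eta$. Moreover,

$$
(\rho/h)^2m\sigma^4fT\lesssim\eta^3\,\frac{H^3\epsilon^4}{SD_\epsilon T}\le\eta^3 .
$$

So (2) holds for small $\eta$, and Lemma B.4 completes the proof. ∎

### B.5 Proof of the Lower Bound in Theorem 3.3

The term $R_0$ follows from Theorem 3.1. For the other term, let $\eta=\min\{\epsilon_0,\beta/16\}$ and

$$
\epsilon=\eta\min\big\{1,\ V,\ \max\{(KV/T)^{1/4},\chi(V/T)^{1/5}\}\big\},\qquad q=\min\Big\{T,\Big\lfloor\frac{\beta V}{16\epsilon}\Big\rfloor\Big\}\ge1 .
$$

The instances of Lemma B.2 have total variation at most $16q\epsilon/\beta\le V$. The choice of $\epsilon$ gives $VA_\epsilon/\epsilon^3\ge\epsilon T$, and hence $qA_\epsilon/\epsilon^2\gtrsim\epsilon T$. The lemma yields regret $\gtrsim\epsilon T$. ∎

## C Analysis for MM-CS

### C.1 Definitions and Setup

An *epoch* is a calibration together with the rounds that follow it. The *oscillation* of a time interval is the largest value of $\|\mu(t)-\mu(t')\|_\infty$ over pairs of steps in it.

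After a successful calibration, call arm $i$ *active* if $i\le a$ or $i\in\mathcal R$. Let $p_i$ be the probability that a probe pulls $i$. By construction:

- candidates have $24e_i<g_i\le1$, so their roles have total probability at most $1/24$;
- the incumbent has $e_a=\epsilon$ and $g_a\le24\epsilon$;
- the witness has $g_w\le0$, so it is not a candidate;
- every active arm has $p_i\ge\epsilon/(4K)$.

Let $E$ be the event that the following two statements hold.

1. Every interval $I\subseteq[T]$ has $|\sum_{t\in I}\xi_t|\le\sqrt{\Lambda|I|}$.
2. At all times, every counter satisfies $|Z_{s,G}-\sum v(\theta_i(I))|\le\sqrt{\Lambda N_{s,G}}$. The sum runs over the probes $(I,i)$ that it has counted.

The first statement fails with probability at most $2T^2e^{-\Lambda/2}$. For the second, Lemma A.3 shows that the centered increments are martingale differences with range $\sqrt2$. Apply the Azuma–Hoeffding inequality and a union bound over at most $2T^3$ choices of level, counter and count. The failure probability is at most $4T^3e^{-\Lambda}$. Thus $\Pr(E^c)\le1/T$.

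When the counters are off, $E$ consists of the first statement alone, which only needs subgaussian noise.

**Lemma C.1 (No false alarms).** *On $E$, an epoch with oscillation at most $\epsilon$ has no flag and no failed calibration, and it rejects no arm that is feasible at any of its steps. Moreover, on $E$ a level is left only if the instance has at least $J$ changes.*

*Proof.* Each estimate is an average over consecutive steps. So at every stage of the calibration, and for every $t$ in the epoch,

$$
|z_i-\mu_i(t)|\le e_i+\epsilon\le2e_i,\qquad|z_{\rm CS}-\mu_{\rm CS}(t)|\le2\epsilon. \tag{3}
$$

An arm that is feasible at $t$ therefore has $g_i\le4e_i$ and is not rejected. By (3) and the first statement of $E$, no flag is raised.

It follows that each restart ends an epoch containing a change. If instead a counter ends the level, then $\sum v(\theta_i(I))>J$. In that case more than $J$ disjoint probes contain a change. ∎

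### C.2 Regret at One Level

Fix a level $\epsilon\le1$. Suppose that $[T]$ is divided by at most $S$ *cuts*, where $S\ge1$, into intervals of oscillation at most $\epsilon$. An instance with at most $S$ changes has such a division.

The cuts divide each round into *pieces*. For a piece $F$ and an active arm $i$, let $d_{F,i}=\min_{t\in F}|\mu_i(t)-z_i|$. Let $d_F$ be the largest $d_{F,i}$ among arms with $d_{F,i}\ge4e_i$, or zero if there is no such arm. Call a step *bad* if some candidate is feasible at that step.

**Lemma C.2 (Regret of one step).** *Given the history at the start of a round, a step $t$ in piece $F$ has expected regret at most $37\epsilon+2d_F+\mathbf 1\{t\text{ is bad}\}$.*

*Proof.* The witness and scout roles have total probability at most $\epsilon/2$, so they contribute at most $\epsilon$. The other roles have no cost regret unless $t$ is bad.

Every active arm has $|\mu_i(t)-z_i|\le5e_i+d_F$. The quality gap of an arm $i\le a$ is therefore at most $g_i+10e_i+2d_F$. This is at most $2g_i+2d_F$ for a candidate and at most $34\epsilon+2d_F$ for the incumbent. Finally, $\sum_{i<a}2g_i\cdot\epsilon/(Kg_i)\le2\epsilon$. ∎

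Below, sums over rounds include only the rounds of this level that finish by time $T$. This property is known at the start of a round, and such rounds have $L\le\Lambda$.

For $4\epsilon\le\delta\le4$, let $n(\delta)$ be the smallest power of two that is at least $16\Lambda/\delta^2$. Then $2\le n(\delta)\le\min\{n,32\Lambda/\delta^2\}$.

Let $I$ be a dyadic subinterval of a round with $|I|\ge2$, and let $i$ be active. Call $(I,i)$ *exposed* if

$$
|\mu_i(I)-z_i|\ge2e_i+2\sqrt{\Lambda/|I|}.
$$

A probe on an exposed pair raises a flag with probability at least $1/2$. By the definition of $n(\delta)$,

$$
\delta\ge4e_i,\quad|I|=n(\delta),\quad|\mu_i(I)-z_i|\ge\delta\quad\Longrightarrow\quad(I,i)\text{ is exposed}. \tag{4}
$$

Write $q_i=\epsilon/(Kg_i)$ for a candidate and $q_w=\epsilon/4$ for the witness. For each round define

$$
x=\sum_{(I,i)\text{ exposed}}p_i,\qquad y_{s,G}=\sum_{\text{dyadic }I,\ |I|=2^s}\ \sum_{i\text{ of type }G}q_i\,v(\theta_i(I)).
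$$

Because the instance is fixed in advance, both quantities are determined at the start of the round. Set $f_G=1$ for the candidate type and $f_G=\epsilon$ for the witness type. The latter type is absent when $\chi=0$.

**Lemma C.3 (Bound on accumulated evidence).** *We have*

$$
\mathbb E\sum_{\rm rounds}\min\{1,x\}\le4\Lambda J .
$$

*If the counters are on, then for all $s$ and $G$,*

$$
\mathbb E\sum_{\rm rounds}\min\{1,y_{s,G}\}\lesssim\Lambda\Big(J+\sqrt{\Lambda f_GT/2^s}\Big).
$$

*Proof.* Let $x_s$ be the part of $x$ that comes from intervals of length $2^s$. Given $s$, the probes are independent. By Lemma A.2, the round raises a flag with conditional probability at least

$$
\frac1L\sum_s\frac14\min\{1,x_s\}\ge\frac{\min\{1,x\}}{4\Lambda}.
$$

At most $J$ rounds of the level raise a flag. This proves the first bound.

For the second, let $U$ be the sum of $v(\theta_i(I))$ over the probes of a round that are counted by $Z_{s,G}$. By Lemma A.2, the conditional mean of $\min\{1,U\}$ is at least $\min\{1,y_{s,G}\}/(2\Lambda)$.

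Let $N$ be the final value of $N_{s,G}$. Every round but the last ends with $Z_{s,G}\le J+\sqrt{\Lambda N}$. On $E$, the values of $U$ in those rounds therefore total at most $J+2\sqrt{\Lambda N}$. The last round and the event $E^c$ each add at most 1 to $\mathbb E\sum\min\{1,U\}$. Since $\mathbb EN\le f_GT/2^s$, Jensen's inequality finishes the proof. ∎

**Lemma C.4 (Bound on the quality term).** *We have*

$$
\mathbb E\sum_F|F|\,d_F\lesssim\Lambda^2JK/\epsilon^2+\sqrt{\Lambda ST}.
$$

*Proof.* Only pieces with $d_F>0$ matter. Call such a piece *long* if it is a whole round or if $|F|\ge4n(d_F)$, and *short* otherwise.

Let $F$ be long and let arm $i$ attain $d_F$. The sign of $\mu_i(t)-z_i$ is constant on $F$, because the oscillation is at most $\epsilon<d_F$. The piece contains at least $|F|/(2n(d_F))$ dyadic intervals of length $n(d_F)$, and all are exposed by (4). It therefore adds to $x$ at least

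$$
\frac\epsilon{4K}\cdot\frac{|F|d_F^2}{64\Lambda}\ge\frac{\epsilon^2|F|d_F}{64K\Lambda}.
$$

Within one round we also have $\sum_F|F|d_F\le n\le2\Lambda/\epsilon^2$. So the long pieces of a round contribute at most $64K\Lambda\epsilon^{-2}\min\{1,x\}$, and Lemma C.3 gives the first term.

A short piece has $|F|d_F\le\sqrt{128\Lambda|F|}$. It lies in a round that contains a cut, so there are at most $2S$ short pieces. The Cauchy–Schwarz inequality gives the second term. ∎

**Lemma C.5 (Bound on the number of bad steps).** *The expected number of bad steps is*

$$
\lesssim\Lambda^5\left(\frac{JA_\epsilon}{\epsilon^2}+\min\left\{\frac S{\epsilon^2},\Big(\frac{SD_\epsilon T}{\epsilon^4}\Big)^{1/3}\right\}\right).
$$

*If the counters are off, this holds with the minimum replaced by $S/\epsilon^2$.*

*Proof.* Put $\delta_i=g_i/6$ for a candidate and $\delta_w=4\epsilon$ for the witness. In both cases $\delta_i\ge4e_i$. For an arm of type $G$ we have $q_i\delta_i^2\ge\gamma_G$, where

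$$
\gamma_{\rm candidate}=\epsilon^2/(2K),\qquad\gamma_{\rm witness}=\epsilon^3 .
$$

*Assigning bad steps to arms.* Suppose that candidate $i$ is feasible at step $t$. If $\chi=0$, then $\mu_i(t)-z_i\ge g_i$. If $\chi=1$, then $\mu_i(t)\ge\beta\mu_w(t)$, and so

$$
g_i\le\big(\mu_i(t)-z_i\big)+\beta\big(z_w-\mu_w(t)\big).
$$

Thus either $|\mu_i(t)-z_i|\ge3\delta_i$ or $|\mu_w(t)-z_w|\ge3\delta_w$. Assign $t$ to one arm for which this holds.

*Discarding steps near cuts.* Fix $m\in\{1,2,4,\dots,n\}$. Discard every dyadic interval of length $m$ that has a cut in its interior. This removes at most $Sm$ steps, and none if $m=1$.

Suppose that a retained step $t$ is assigned to $i$, and let $I_t$ be its dyadic interval of length $m$. This interval has oscillation at most $\epsilon\le\delta_i$. Every subinterval $I'$ of $I_t$ therefore satisfies

$$
|\mu_i(I')-z_i|\ge2\delta_i. \tag{5}
$$

*Counting within a cell.* For each candidate or witness $i$, tile the round by dyadic *cells* of length $n(\delta_i)$. Let $u$ be the number of retained steps assigned to $i$ in a cell $I$. Then $u\delta_i^2\le32\Lambda$.

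If $|\mu_i(I)-z_i|\ge\delta_i$, then $(I,i)$ is exposed by (4). Suppose instead that $|\mu_i(I)-z_i|<\delta_i$ and $u>0$. Then (5) forces $|I|>m$, and each of the $u$ steps has $|\mu_i(I_t)-\mu_i(I)|\ge\delta_i$. Lemmas A.4 and A.3 give

$$
u\delta_i^2\le\min\Big\{32\Lambda,\ \sum_{I'}\theta_i(I')^2\Big\}\le160\Lambda\sum_{I'}v(\theta_i(I')),
$$

where $I'$ ranges over the dyadic subintervals of $I$ that are longer than $m$. In every case,

$$
u\le\frac{160\Lambda}{\gamma_G}\,q_i\Big(\mathbf 1\{(I,i)\text{ exposed}\}+\sum_{I'}v(\theta_i(I'))\Big).
$$

*Summing.* Sum over cells and over arms of type $G$, using $q_i\le p_i$. A round has only $n\le160\Lambda/\gamma_G$ steps, so each resulting term can be truncated at 1. The number of retained steps of the round assigned to type $G$ is thus at most

$$
\frac{160\Lambda}{\gamma_G}\Big(\min\{1,x\}+\sum_{s:\ m<2^s\le n}\min\{1,y_{s,G}\}\Big).
$$

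We have $\sum_G1/\gamma_G\lesssim A_\epsilon/\epsilon^2$ and $\sum_G\sqrt{f_G}/\gamma_G\lesssim\sqrt{D_\epsilon}/\epsilon^2$. By Lemma C.3, the expected number of bad steps is

$$
\lesssim Sm\,\mathbf 1\{m>1\}+\Lambda^{7/2}\left(\frac{JA_\epsilon}{\epsilon^2}+\mathbf 1\{m<n\}\frac1{\epsilon^2}\sqrt{\frac{D_\epsilon T}m}\right). \tag{6}
$$

*Choosing $m$.* If the counters are off, take $m=n$, so that no term $y_{s,G}$ appears. Otherwise let

$$
m^*=\Big(\frac{D_\epsilon T}{S^2\epsilon^4}\Big)^{1/3},
$$

and let $m$ be the smallest allowed value that is at least $\min\{m^*,n\}$. Since $\epsilon^{-2}\sqrt{D_\epsilon T/m^*}=Sm^*$, each of the two terms in (6) that depend on $m$ is at most $2S\min\{m^*,n\}$, apart from the logarithmic factor. Finally use $n\le2\Lambda/\epsilon^2$. ∎

The level has at most $J$ calibrations, each of at most $Kn$ steps, and at most one unfinished round. These contribute regret $\lesssim\Lambda JK/\epsilon^2$. The definition of $J$ gives $JA_\epsilon/\epsilon^2\le\epsilon T+A_\epsilon/\epsilon^2$. Combining Lemmas C.2, C.4 and C.5, we obtain

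$$
\mathbb E[\text{regret at level }\epsilon]\lesssim\Lambda^5\big(\epsilon T+\Pi(\epsilon,S)\big)+\sqrt{\Lambda ST}. \tag{7}
$$

The bound is trivial for $\epsilon>1$. With the counters off, it holds for subgaussian noise, with $S/\epsilon^2$ in place of the minimum in $\Pi$.

### C.3 Proof of Theorem 3.2

*No change.* Let $\epsilon=B/T$. The following argument covers stationary instances. When the counters are off, it also covers instances whose oscillation over $[T]$ is at most $\epsilon$.

The event $E^c$ contributes at most 2. On $E$, Lemma C.1 shows that the first epoch lasts until time $T$. Calibrating $\mathcal R$ contributes $\lesssim|\mathcal R|\Lambda/\epsilon^2\le\Lambda B$.

The other calibration pulls have no cost regret, because no rejected arm is ever feasible. If an arm is pulled again after $j\ge1$ pulls, then $j<\Lambda/\epsilon^2$, and (3) bounds its quality gap by $28\sqrt{\Lambda/j}$. These pulls contribute $\lesssim K\Lambda/\epsilon\le\Lambda B$.

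Whether (3) holds is determined by the end of the calibration. When it does, $d_F=0$ for every piece and no step is bad. By Lemma C.2, the rounds contribute at most $37B$. The total is $\lesssim\Lambda B$.

*At most $S\ge1$ changes.* By Lemma C.1, on $E$ a level $\epsilon$ after the first is reached only if

$$
T(\epsilon/2)^3\le S(K+2\chi/\epsilon).
$$

This implies $\epsilon T\lesssim R_S$. Sum (7) over the first level and the levels $\epsilon\le2$ that satisfy this deterministic condition. All other levels contribute at most $2T\Pr(E^c)\le2$.

The terms $\epsilon T$ grow geometrically, so their sum is $\lesssim B+R_S$. Since $\Pi(2\epsilon,S)\le\Pi(\epsilon,S)/2$, the terms $\Pi$ sum to at most $2\Pi(B/T,S)$. There are at most $\Lambda$ levels, and $\sqrt{ST}\le R_S$. This proves the bound. The same summation applies with the counters off. ∎

### C.4 Proof of the Upper Bound in Theorem 3.3

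Let $R'=(KV)^{1/4}T^{3/4}+\chi V^{1/5}T^{4/5}$ and $B=R_0+\min\{TV,2R'\}$. If $B>T$, the trivial bound $2T$ suffices. Otherwise run MM-CS($B$) with the counters off, and put $\epsilon=B/T$.

If $V\le\epsilon$, the first part of Section C.3 gives regret $\lesssim\Lambda B$.

If $V>\epsilon$, then $B\ge2R'$. Hence $VA_\epsilon/\epsilon^4\le T/16+T/32$, and so

$$
V/\epsilon<T\epsilon^3/A_\epsilon\le J.
$$

On $E$, each restart ends an epoch with variation greater than $\epsilon$, by Lemma C.1. The first level is therefore never left.

Divide $[T]$ greedily into maximal intervals of oscillation at most $\epsilon$. This takes at most $S=\lfloor V/\epsilon\rfloor$ cuts, and $1\le S\le T\epsilon^3/A_\epsilon$. Each of $A_\epsilon/\epsilon^2$, $S/\epsilon^2$ and $\sqrt{ST}$ is then at most $\epsilon T$. By (7), the regret is $\lesssim\Lambda^5B$. ∎
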